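# TopUp: Near-Minimal Overrides for No-Harm LLM-in-the-Loop Bayesian Optimization with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) driven by a large language model (LLM) can be made safe by a wrapper that sometimes overrides the model. We ask how few overrides suffice. We work with Matérn kernels of non-integer smoothness $\nu$ on $[0,1]^d$, Gaussian noise, a large horizon $T$, and a protocol in which an override pauses the agent. For any regret budget $R$ at or above a near-minimax rate, one black-box wrapper, `TopUp`, keeps the regret of every agent at $O(R)$ with high probability. On every agent and objective, it overrides at most a constant times as often as the best wrapper built for that agent, plus an additive term. This competitor must meet the budget on a function ball larger by a constant factor, with polynomially small failure probability. The additive term is zero for $\nu<1$. For $\nu>1$ it is $\tilde O((T/R)^{2+\alpha/\nu})$, where $\alpha=d-1$ if $\nu<2$ and $\alpha=d-1+\frac{\nu-2}{\nu-2+d/2}$ if $\nu>2$. For $d\ge2$ and budgets between a large multiple of the near-minimax rate and a small multiple of $T$, this term is optimal up to logarithms. It is needed even for an agent that is near-minimax optimal by itself.

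## 1 Introduction

BO chooses expensive experiments one at a time. Its standard guarantee bounds cumulative regret over a ball in a reproducing kernel Hilbert space (RKHS). LLM agents now propose designs, build surrogates and run whole campaigns [2, 3, 4]. They may know a great deal about a task, but they carry no such guarantee. Chang et al. [1] addressed this with `LLINBO`, which places a Gaussian process between the agent and the experiment. They proved a *no-harm* property: whatever the agent suggests, the regret bound of GP-UCB holds up to logarithms.

No-harm alone can be had by ignoring the agent. `LLINBO-Transient` leaves the agent $O(\sqrt T)$ of the $T$ rounds in expectation, however good it is. `LLINBO-Justify` accepts only suggestions that nearly maximize the wrapper's own acquisition function. Yet an agent is useful only when it is allowed to act. Chang et al. leave open how to tie the wrapper to a quantitative measure of the agent's reliability, and how to cover agents that act through code.

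**Main question and contributions.** We measure an agent by its *repair cost*: the fewest overrides that make it no-harm, when the wrapper may be built with full knowledge of that agent. Can one wrapper that knows nothing about the agent come close? We answer this for Matérn kernels of non-integer smoothness, under the protocol and the constant-factor slack specified in Sec. 3.2.

- `TopUp` is no-harm at the near-minimax rate. Its overrides are at most a constant times the repair cost, plus an additive term (Theorem 1). It has no trust schedule, and the agent may be any program.
- For $d\ge2$ the additive term is optimal up to logarithms (Theorem 2). The hard agent needs no repair, but each of its runs could have come from an agent that does.

At the near-minimax budget and for $d\ge 2$, the optimal additive term is as follows, up to logarithms.

| Smoothness | Additive number of overrides |
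|---|---|
| $\nu<1$ | $0$ |
| $1<\nu<2$ | $T^{1-\frac{1}{2\nu+d}}$ |
| $\nu>2$ | $T^{1-\frac{d}{(2\nu+d)(2\nu+d-4)}}$ |

So a reliable agent can always keep a $1-o(1)$ fraction of the rounds, but it can always keep all of them only when $\nu<1$. For the Matérn-5/2 kernel used in [1] and $d=2$, the optimal term is $\tilde\Theta(T^{19/21})$.

## 2 Related Works

**BO with untrusted advice.** Regret guarantees are known for human advice [6] and for several uses of LLMs [1, 3, 5]. Lattimore [7] and Cutkosky et al. [8] trade regret against a hint for worst-case regret in finite and linear bandits. These results do not compare a wrapper's interventions with the fewest possible.

**Shields and audits.** Minimal interference is a design goal of shields for safe reinforcement learning [9]. Zhou et al. [10] gate the proposals of untrusted LLM agents using a trusted verifier and solver. Both rely on a model of the environment, whereas our wrapper must learn the objective. Policy certificates [11] are issued by one particular algorithm about itself. Hartline et al. [12] audit regret from logs and show that good pricing algorithms can be augmented to pass the audit. Our question is how much augmentation is necessary. To our knowledge, competitive bounds on overrides have not been studied for BO.

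**Kernelized bandits.** The Matérn minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms [13, 14]. `TopUp` is assembled from known parts: phased elimination [14], local polynomials [15], barycentric spanners [16], norming sets [17], and a regret test as in model selection [18]. Shekhar and Javidi [19] use bump functions to show that uniformly good algorithms must explore, and Lemma 4 is a high-probability form of that argument. Lemma 3 combines the idea of Glaeser's inequality [20] with a theorem of Birman and Solomyak [21]. Theorem 2 exploits a gap between randomized and deterministic sampling, familiar from numerical analysis [22].

## 3 TopUp: Overriding Only Where Needed

### 3.1 Preliminaries

Let $\mathcal X=[0,1]^d$. In round $t\le T$, a policy evaluates $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. Write
$$f^*=\max f,\qquad \Delta(x)=f^*-f(x),\qquad R_T=\sum_{t\le T}\Delta(x_t).$$
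The kernel $k$ is Matérn with smoothness $\nu\notin\mathbb N$ and $k(x,x)=1$. Its RKHS norm is $\|\cdot\|$, so $|f|\le\|f\|$. Our near-minimax rate is
$$R_0=T^{\frac{\nu+d}{2\nu+d}}(\ln T)^{\frac{\nu}{2\nu+d}}.$$

Let $\mathcal P$ be the polynomials of degree at most $q=\lfloor\nu\rfloor$, and let $D=\max(2,\dim\mathcal P)$. The RKHS embeds in the Hölder space $C^\nu$. Hence there is a constant $c_1$ such that the Taylor polynomial $p\in\mathcal P$ of any $g$ at $z$ satisfies
$$|g(x)-p(x)|\le c_1\|g\|\,|x-z|_\infty^\nu .\tag{1}$$

**Lemma 1.** *There is a power of two $K$ such that the following hold for all $p\in\mathcal P$.*

*(a) Split a cube $Q$ of dimension $d$ or $d-1$ into equal cells, $K$ per side. If $\mu_E$ is a probability measure on the closure of each cell $E$, then $\sup_Q|p|\le2\max_E|\int p\,d\mu_E|$.*

*(b) Every nonempty compact set $S$ contains at most $D$ "spanning points" $z_i$, independent of $p$, with $\sup_S|p|\le D\max_i|p(z_i)|$.*

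A *level-$j$ cube* is a closed dyadic cube of side $r_j=2^{-j}$. Its *cells* are its dyadic subcubes of side $r_j/K$, taken half-open so that the cells of each level partition $\mathcal X$.

### 3.2 Wrappers and the Cost of Repair

An *agent* $\mathcal A$ maps a random seed and its own earlier evaluations to its next suggestion. Any contextual knowledge may be built into it. In each round a *wrapper* does one of two things.

- It **defers**: the agent's pending suggestion is evaluated, and the agent sees the result.
- It **overrides**: a design of the wrapper's choice is evaluated, and the agent is paused.

The wrapper sees all observations and the pending suggestion. Let $N$ be its number of overrides. The agent's evaluations always form an initial segment of the run it would produce alone. We write $R_i^{\mathcal A}$ for the regret of the first $i$ evaluations of that run.

Fix a norm bound $B>0$. A policy is *$(R,\kappa)$-reliable* if
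$$\mathbb P_g(R_T>R)\le T^{-\kappa}\qquad\text{for all }\|g\|\le\kappa B .$$
A *repair* of $\mathcal A$ is a wrapper whose combination with $\mathcal A$ is $(R,\kappa)$-reliable. A repair may use the agent's code and seed, and it may be tuned to do well on a particular $f$. The *repair cost* $\mathrm{Rep}(\mathcal A,f)$ is the infimum of $\mathbb E_fN$ over all repairs. It is zero if $\mathcal A$ is itself reliable.

### 3.3 `TopUp`: Sampling What the Agent Missed

`TopUp` runs an elimination algorithm that uses the agent's data wherever they suffice. Given a budget $R$, a norm bound $b$ and a confidence parameter $L$, set
$$\eta_j=c_br_j^\nu,\qquad m_j=\lceil Lr_j^{-2\nu}\rceil,\qquad t_j=\lceil Rr_j^{-\nu}\rceil+2m_j,$$
where $c_b=\max\{b,(2D+1)(1+c_1b)\}$. Also set
$$J=\min\{j\ge1:r_j^\nu\le R/T\},\qquad \Xi=\sqrt{TL}+\max_{1\le j\le J}t_j\eta_{j-1}.$$

**Algorithm 1 (`TopUp`).** Use $b=B$ and $L=10\ln T$. Start with $S_0=\mathcal X$ and $M_0=0$, and stop as soon as $T$ evaluations have been made. For $j=1,\dots,J$:

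1. **Defer.** Unless the agent has been dismissed, defer until it has made $t_j$ evaluations in total. After its $i$-th evaluation, dismiss it permanently if $iM_{j-1}-\sum_{l\le i}y^{\mathcal A}_l>R+\Xi$, where $y_l^{\mathcal A}$ are its responses.
2. **Top up.** Consider each level-$j$ cube $Q$ that meets $S_{j-1}$. If every cell of $Q$ contains at least $m_j$ agent evaluations, form one *group* per cell from the first $m_j$ of them. Otherwise, override to evaluate each spanning point of $S_{j-1}\cap Q$ exactly $m_j$ times, forming one group per point.
3. **Fit.** For each such $Q$, choose $\hat p_Q\in\mathcal P$ to minimize the largest absolute group average of $\hat p_Q(x_t)-y_t$.
4. **Eliminate.** Set $M_j=\max_Q\max_{S_{j-1}\cap Q}\hat p_Q$ and $S_j=\bigcup_Q\{x\in S_{j-1}\cap Q:\hat p_Q(x)\ge M_j-3\eta_j\}$.

In any remaining rounds, override with a point of $S_J$. Since $t_J\ge T$, this happens only after a dismissal.

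## 4 Theoretical Results

**Assumption 1.** The kernel is Matérn on $[0,1]^d$ with $\nu\notin\mathbb N$, the objective satisfies $\|f\|\le B$, and the $\epsilon_t$ are independent $\mathcal N(0,1)$ variables.

Define $\Lambda=0$ for $\nu<1$. For $\nu>1$, define
$$\Lambda=\Big(\frac TR\Big)^{2+\alpha/\nu},\qquad 
\alpha=\begin{cases}d-1,&1<\nu<2,\\[2pt] d-1+\dfrac{\nu-2}{\nu-2+d/2},&\nu>2.\end{cases}$$
Proofs are in Appendix A.

**Theorem 1 (No-harm with competitive overrides).** *Under Assumption 1 there are constants $\kappa,C,T_0$, depending only on $k,d,B$, such that the following hold for `TopUp`, all $T\ge T_0$, all $R\in[R_0,T]$, every agent $\mathcal A$ and every $f$.*

*(i) **No harm.** With probability at least $1-1/T$, $R_T\le CR$.*

*(ii) **Competitive overrides.** Let $N'$ be the number of overrides made by any repair of $\mathcal A$. The two runs can be coupled so that $N\le CN'+C\Lambda\ln^2T$ with probability at least $1-1/T$. Hence*
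$$\mathbb E_fN\le C\,\mathrm{Rep}(\mathcal A,f)+C\Lambda\ln^2T+1 .$$

*(iii) **Reliable agents.** If $\mathcal A$ is $(R,\kappa)$-reliable, then with probability at least $1-1/T$,*
$$N\le C\Lambda\ln^2T\qquad\text{and}\qquad R_T\le R_T^{\mathcal A}+C(R/T)\Lambda\ln^2T .$$

Because $\alpha<d$, the added regret in (iii) is polynomially smaller than the minimax rate. For $\nu<1$, the wrapped run is exactly the agent's own run with high probability. Part (iii) also gives a test of reliability from a single run: too many overrides refute it at level $1/T$.

**Theorem 2 (The additive term is necessary).** *Under Assumption 1, let $d\ge2$ and $\nu>1$, and fix any $\kappa\ge1$. There are constants $c,C,T_0>0$, depending only on $k,d,B,\kappa$, such that for all $T\ge T_0$ and $R\in[R_0,cT]$ there exist an agent $\mathcal A^\circ$ and an objective $\|f\|\le B$ with two properties.*

*(i) $\mathcal A^\circ$ is $(CR_0,\kappa)$-reliable without any wrapper.*

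*(ii) Suppose a wrapper ensures $\mathbb E_gR_T\le R$ for every deterministic agent and every $\|g\|\le B$. Then it makes $\mathbb E_fN\ge c\Lambda$ overrides when it wraps $\mathcal A^\circ$.*

For $R\ge CR_0$ we have $\mathrm{Rep}(\mathcal A^\circ,f)=0$. So no competitive ratio, however large, can replace the additive term. Among black-box wrappers with expected regret $O(R)$, that term is optimal up to $\ln^2T$.

**Where the exponent comes from.** A reliable agent must sample throughout any cube on which $f$ is uniformly near-optimal, since a bump could be hiding there. It can avoid this on a *steep* cube, which contains both near-optimal and much worse points, by extrapolating from a thin random set. That is safe against every fixed objective. But the wrapper cannot tell whether the set was drawn at random or fixed in advance.

Steep cubes do not exist for $\nu<1$. For $1<\nu<2$, nonnegativity of $\Delta$ confines them to the boundary. For $\nu>2$ they also occur along interior ridges. The exponent $\alpha$ counts how many of them a function of bounded norm can have.

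**Choosing the parameters.** Given $k$, $B$ and $T$, the only choice is $R$. Taking $R=R_0$ gives near-minimax regret, and a larger $R$ lowers the additive term. On benign objectives that term is much smaller, by (5) below and the proof of Lemma 3. It is $O_f(\ln T)$ if $1<\nu<2$ and all maximizers are interior. It is $O_f((T/R)^2\ln T)$ if $\nu>2$ and $\Delta$ grows quadratically away from finitely many maximizers.

## 5 Conclusion

For Matérn kernels of non-integer smoothness, one wrapper secures no-harm for every agent and intervenes about as rarely as that agent's best repair. The additional cost of not knowing the agent is a vanishing fraction of the rounds. For $d\ge2$ we have determined it up to logarithms.

**Limitations.** The comparison with repairs allows constant-factor slack in the regret, the norm bound and the confidence exponent. We have not optimized these constants, and we report no experiments. Repairs may pause the agent, but they may not steer it by editing its prompt or discarding its suggestions. The kernel, $B$ and $T$ are assumed known. Integer $\nu$, other kernels, and the optimal additive term for $d=1$ with $\nu>1$ remain open.

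## Appendix A: Technical Results

Throughout, $s=\nu+d/2$, $T$ is large, and $c,C$ denote positive constants that may change from line to line. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$ and support in $(-\frac12,\frac12)^d$.

The RKHS consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm [17, Ch. 10]. The Sobolev embedding gives (1). Scaling and shifting Fourier transforms give, for smooth compactly supported $\phi$ and $r,\ell\le1$,
$$\|\phi((\cdot-z)/r)\|\le C_\phi r^{-\nu},\qquad \|\sin^2(\pi x_1/\ell)\|\le C\ell^{-s}.\tag{2}$$
The definitions of $R_0$ and $J$ give
$$(T/R_0)^{1+d/\nu}\ln T=R_0,\qquad R_0^2\ge T\ln T,\qquad r_J^{-\nu}\le2^\nu T/R.\tag{3}$$

We also use the following result.

**Birman–Solomyak theorem** [21, Theorem 3.1]. *If $g\in H^\beta(\mathcal X)$ with $\beta>d/2$, then for each $n\ge1$ there is a partition of $\mathcal X$ into at most $n$ axis-parallel cubes, on each of which $g$ is uniformly within $Cn^{-\beta/d}\|g\|_{H^\beta}$ of a polynomial of degree less than $\beta$.*

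*Proof of Lemma 1.* Norms on $\mathcal P$ are equivalent. By scaling, on a cube $Q$ of side $r$,
$$|p(x)-p(y)|\le C_0\,r^{-1}|x-y|_\infty\sup_Q|p| .\tag{4}$$
Take $K\ge2C_0$. On a closed cell where $|p|$ attains its maximum, $p$ has constant sign and at least half that size. This gives (a).

For (b), take a basis $(p_i)$ of $\mathcal P|_S$ and points $z_i\in S$ maximizing $|\det(p_i(z_l))|$. For $x\in S$, Cramer's rule gives $p(x)=\sum_i\lambda_ip(z_i)$ with $|\lambda_i|\le1$. ∎

The next lemma analyzes the elimination. Its constants may depend on $b$ and on $L/\ln T$.

**Lemma 2.** *Run Algorithm 1 with $\|f\|\le b$, $R\in[R_0,T]$, and $L$ a fixed multiple of $\ln T$. With probability at least $1-CTe^{-L/2}$:*

*(a) For $j=0$ and every completed phase $j$, $|M_j-f^*|\le\eta_j$ and $\Delta\le5\eta_j$ on $S_j$. For $j\ge1$, every $x\in S_{j-1}$ with $\Delta(x)\le\eta_j$ lies in $S_j$.*

*(b) The overrides incur total regret at most $CR$.*

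*(c) The statistic in Step 1 is always within $\Xi$ of $R_i^{\mathcal A}$.*

*Proof.* By (3) there are at most $CT$ possible groups. Whether an evaluation joins a given one is determined before its noise is drawn. By the Gaussian martingale tail bound, a level-$j$ group is completed with average noise exceeding $r_j^\nu$ in absolute value with probability at most $2e^{-L/2}$. The same bound applies to the event that some partial sum of the agent's noise exceeds $\sqrt{TL}$ in absolute value. Suppose none of these events occurs.

(a) The case $j=0$ holds because $\eta_0\ge b$. For $j\ge1$, assume inductively that $S_{j-1}$ contains a maximizer. Let $p$ be a Taylor polynomial of $f$ at a point of $Q$, and put $e=(1+c_1b)r_j^\nu$.

All group averages of $p(x_t)-y_t$ are at most $e$ in absolute value, so those of $\hat p_Q-p$ are at most $2e$. By Lemma 1 and (1),
$$|\hat p_Q-f|\le(2D+1)e\le\eta_j\quad\text{on }S_{j-1}\cap Q .$$
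Hence $|M_j-f^*|\le\eta_j$. A point with $\Delta\le\eta_j$ has $\hat p_Q\ge f^*-2\eta_j\ge M_j-3\eta_j$, so it survives. Every survivor has $f\ge M_j-4\eta_j\ge f^*-5\eta_j$.

(b) By (a) and (3), this regret is at most
$$\sum_{j\le J}r_j^{-d}Dm_j\cdot5\eta_{j-1}+5T\eta_J\le CL(T/R)^{1+d/\nu}+CR\le CR .$$

(c) In phase $j$ the error is at most $t_j\eta_{j-1}+\sqrt{TL}\le\Xi$. ∎

Put $a_0=5\cdot2^\nu c_B$. On the event of Lemma 2, every cube treated by `TopUp` in phase $j$ has $\min_Q\Delta\le a_0r_j^\nu$. Call a dyadic cube $Q$ of side $r$ *steep* if
$$\min_Q\Delta\le a_0r^\nu\qquad\text{and}\qquad\max_Q\Delta>a_1r^\nu ,$$
where $a_1$ is the constant chosen in the next lemma.

**Lemma 3 (Few steep cubes).** *There is a constant $a_1$ such that, for every $\|f\|\le B$, the number of steep cubes of side $r$ is zero if $\nu<1$ and at most $Cr^{-\alpha}\ln(2/r)$ if $\nu>1$.*

*Proof.* For $\nu<1$, (1) shows that $\Delta$ varies by at most $c_1Br^\nu$ on $Q$.

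For $1<\nu<2$, suppose $Q$ does not touch $\partial\mathcal X$. If $x,y\in Q$, then $2x-y\in\mathcal X$. Nonnegativity of $\Delta$ and (1) give
$$\Delta(y)\le\Delta(y)+\Delta(2x-y)\le2\Delta(x)+2c_1Br^\nu .$$
For large $a_1$, therefore, only the at most $2dr^{-(d-1)}$ boundary cubes can be steep.

Now let $\nu>2$, and put $w=\Delta+r^\nu$.

*Step 1: each steep cube contains a jump.* Let $Q$ be steep, $W=\max_Qw$ and $\gamma=2^{-d-3}$. By (1) and (4), points $x,y\in Q$ with $|x-y|_\infty\le r/K'$ satisfy
$$|w(x)-w(y)|\le(C_0/K')(W+c_1Br^\nu)+2c_1Br^\nu .$$
Since $W>a_1r^\nu$, we can fix an integer $K'$ and $a_1$ so large that this bound and $\min_Qw$ are both at most $\gamma W$.

The grid $(r/K')\mathbb Z^d$ then has points in $Q$ where $w\le2\gamma W$ and where $w\ge W/2$. The ratio of these values exceeds $2^d$. Pass from the first point to the second one coordinate at a time. This yields a segment $[x,y]\subset Q$, on an axis-parallel grid line, with $w(y)>2w(x)$. Call it a *jump*.

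*Step 2: cut the grid lines into pieces.* Fix a direction $i$. We have $\partial_i^2\Delta\in H^{s-2}$ with bounded norm, and $s-2>d/2$. The Birman–Solomyak theorem gives
$$n\le Cr^{-d(\nu-2)/(s-2)}$$
cubes $V$, on each of which $\partial_i^2\Delta$ is within $\frac12r^{\nu-2}$ of a polynomial $p_V$ of bounded degree.

Cut the intersection of $V$ with a grid line in direction $i$ wherever $p_V$ crosses $\pm\frac12r^{\nu-2}$. This gives $O(1)$ intervals. On each, either $|\partial_i^2\Delta|\le r^{\nu-2}$, or $\Delta$ is convex or concave. Call intervals of the first kind *flat* pieces, and split each of the others into at most two *monotone* pieces.

If $\ell_V$ is the side of $V$, then $\sum_V\ell_V^d=1$, so Hölder's inequality gives $\sum_V\ell_V^{d-1}\le n^{1/d}$. Also $n^{1/d}\le C/r$. The number of pieces is therefore at most
$$C\sum_V(1+\ell_V/r)^{d-1}\le C\big(n+n^{1/d}r^{-(d-1)}\big)\le Cr^{-\alpha}.$$

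*Step 3: count jumps per piece.* Assign to each steep cube one of its jumps, and a piece on the same line that meets the jump. For a given piece, only $O(1)$ cubes have their jump within distance $r$ of an endpoint. For any other assigned jump $[x,y]$, the piece contains $[2x-y,y]$.

On a flat piece this is impossible. We would have $\Delta(y)+\Delta(2x-y)\le2\Delta(x)+r^\nu$, and hence $w(y)\le2w(x)$.

On a monotone piece, $\log_2w$ has total variation at most $\log_2(1+2Br^{-\nu})$. Each jump contributes more than $1$, and each point lies in at most $2^d$ cubes. So the piece receives $O(\ln(2/r))$ cubes. Summing over pieces and directions completes the proof. ∎

**Lemma 4 (Reliable policies must explore).** *Let $L=10\ln T$ and $\|f\|\le B$, and let $\kappa$ be a large enough constant. With probability at least $1-CT^{-3}$ under $f$, any $(R,\kappa)$-reliable policy has the following property. For every $j\le J$ with $t_j\le T$, and every level-$j$ cube with $\max_Q\Delta\le a_1r_j^\nu$, each cell of $Q$ contains at least $2m_j$ of the first $t_j$ designs.*

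*Proof.* Fix such a cell $E$, with center $z$. Let
$$h=(a_1+1)r_j^\nu\,\chi\big(K(\cdot-z)/r_j\big),\qquad g=f+h .$$
By (2), $\|h\|$ is bounded by a constant, so $\|g\|\le\kappa B$ for large $\kappa$. Under $g$, every point outside $E$ has gap at least $r_j^\nu$.

Let $F$ be the event that fewer than $2m_j$ of the first $t_j$ designs lie in $E$. On $F$, the regret under $g$ exceeds $(t_j-2m_j)r_j^\nu\ge R$. Hence $\mathbb P_g(F)\le T^{-\kappa}$.

Let $Y=d\mathbb P_f/d\mathbb P_g$ on the first $t_j$ rounds, and write $h_t=h(x_t)$ and $e_t=y_t-g(x_t)$. Then
$$Y^2=\exp\Big(-2\sum_th_te_t-2\sum_th_t^2\Big)\exp\Big(\sum_th_t^2\Big).$$
The first factor has mean one under $\mathbb P_g$. On $F$ we have $\sum_th_t^2\le4L(a_1+1)^2$. By Cauchy–Schwarz,
$$\mathbb P_f(F)\le\big(\mathbb P_g(F)\,\mathbb E_g[Y^2\mathbf 1_F]\big)^{1/2}\le T^{-\kappa/2+20(a_1+1)^2}.$$
This is at most $T^{-4}$ once $\kappa\ge40(a_1+1)^2+8$. A union bound over at most $CT$ cells finishes the proof. ∎

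### A.1 Proof of the regret bound in Theorem 1

By (3), $\Xi\le C(\sqrt{TL}+R+LT/R)\le CR$. Work on the event of Lemma 2. Whenever the agent passes the check in Step 1, its regret so far is at most $R+2\Xi$. Its last evaluation adds at most $2B$, and the overrides add at most $CR$. This proves (i). ∎

### A.2 Proof of the override bounds in Theorem 1

Give both runs the same agent seed, and the same noise in the agent's $i$-th evaluation for every $i$. Both then execute initial segments of one stand-alone run of the agent.

With probability at least $1-1/T$, three events hold together: the conclusion of Lemma 2 for `TopUp`, the conclusion of Lemma 4 for the repaired policy, and regret at most $R$ for the repaired policy. On their intersection we count three kinds of override.

*After a dismissal.* The repair executes the agent's first $T-N'$ evaluations, so $R^{\mathcal A}_{T-N'}\le R$. A dismissal after evaluation $i$ implies $R_i^{\mathcal A}>R$, by Lemma 2(c). Hence $i>T-N'$, and fewer than $N'$ rounds remain.

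*Before any dismissal, in cubes that are not steep.* Suppose such a level-$j$ cube is topped up. Then $t_j<T$ and $\max_Q\Delta\le a_1r_j^\nu$. Some cell $E$ of $Q$ contains fewer than $m_j$ of the agent's first $t_j$ evaluations.

By Lemma 4, $E$ contains at least $2m_j$ of the repaired policy's first $t_j$ designs. Those chosen by the agent are among its first $t_j$ evaluations. So $E$ contains more than $m_j$ of the repair's overrides.

Choose one such cell for each of these cubes. Call the resulting family $\mathcal C$, and let $j(E)$ denote the level of $E$. Any two cells are nested or disjoint, so the inclusion-minimal members of $\mathcal C$ are disjoint. Therefore
$$\sum_{E\text{ minimal}}m_{j(E)}\le N' .$$
Every member of $\mathcal C$ contains a minimal one. A minimal member at level $j$ has at most one ancestor at each earlier level, and $\sum_{i\le j}m_i\le Cm_j$. These top-ups thus use at most $D\sum_{E\in\mathcal C}m_{j(E)}\le CN'$ overrides.

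*Before any dismissal, in steep cubes.* Let $n_j(f)$ be the number of steep level-$j$ cubes. These top-ups use at most $D\sum_jm_jn_j(f)$ overrides.

Altogether,
$$N\le CN'+D\sum_{j\le J}m_j\,n_j(f).\tag{5}$$
By Lemma 3 and (3), the sum is at most $C\Lambda\ln^2T$. Since $N\le T$, the exceptional event adds at most $1$ to the expectation. This proves (ii).

For (iii), take the repair that always defers, so that $N'=0$. Then the agent is never dismissed and only steep cubes are topped up. The agent's rounds cost at most $R_T^{\mathcal A}$. The top-ups cost at most
$$D\sum_jm_jn_j(f)\cdot5\eta_{j-1}\le C(R/T)\Lambda\ln^2T .\qquad∎$$

### A.3 Proof of Theorem 2

We build an objective with many slightly suboptimal ridges, and an agent that rules them out by a randomized test. We then show that each fixed outcome of the randomization misses a peak at any one of many sites.

Set $b=\kappa B$, $L=2(\kappa+3)\ln T$ and $\theta=8R/T$. Let $C_1\ge1$ be the constant in (7) below, which depends only on $k$ and $d$. Put $\Gamma=C_1b$, and choose the remaining constants in this order.

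- By (2), fix $c_2>0$ such that $x\mapsto c_2r^\nu(\lambda-z_1)\chi(z)$, where $z=(x-v)/r$, has norm at most $B/4$ for all $v$ and all $\lambda,r\in(0,1]$.
- Fix $\lambda\in(0,\frac12]$ with $\Gamma\lambda^{\nu-1}\le c_2/8$.
- Define $r$ by $c_2\lambda r^\nu=2\theta$, and put $\rho=\lambda r$.

Then $r^\nu\asymp\theta$ and $\Gamma\rho^\nu\le\theta/4$. Taking $c$ small in $R\le cT$ makes $r$ as small as we need.

**The objective.** Define a profile $\varphi$ and a set $U$ of ridge positions as follows.

- If $\nu<2$, let $\varphi(x_1)=\Gamma r^{\nu-1}x_1$ and $U=\{0\}$.
- If $\nu>2$, let $\varphi(x_1)=c_0\ell^s\sin^2(\pi x_1/\ell)$ and $U=\ell\mathbb Z\cap[0,\frac12]$. The constant $c_0$ is chosen by (2) so that $\|\varphi\|\le B/4$, and $\ell$ solves $c_0\ell^{s-2}=\Gamma r^{\nu-2}$. For small $r$ we have $4r\le\ell\le1$.

In both cases $\|\varphi\|\le B/4$ and $|U|\asymp r^{d-1-\alpha}$. For $u\in U$, $|t|\le r$ and $u+t\in[0,1]$,
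$$\Gamma|t|^\nu\le\varphi(u+t)\le10\Gamma r^\nu .\tag{6}$$

Fix a smooth $\chi_0:[0,1]\to[0,1]$ that vanishes on $[0,\frac12]$ and has $\chi_0(1)=1$. Let
$$f(x)=\theta\chi_0(x_2)-\varphi(x_1).$$
For small $r$ we have $\|f\|\le B/2$. The maximum $f^*=\theta$ is attained at $x^\circ=(0,1,0,\dots,0)$. Define the relatively open set
$$Z=\{x\in\mathcal X:\ x_2<\tfrac12,\ |x_1-u|<r\text{ for some }u\in U\}.$$

**The test.** Put
$$n_0=\lceil(q+1)L\rceil,\qquad \omega=\frac{\rho}{K(n_0+1)},\qquad \tau=\rho L^{-\nu-d},\qquad \zeta=\frac{\theta(\tau/r)^q}{4C_1}.$$
A *column* is a pair $(u,z)$ with $u\in U$ and $z\in\omega\mathbb Z^{d-1}\cap[0,1]^{d-1}$. Its $q+1$ *nodes* are the points $(u+\rho+i\tau,z)$ for $0\le i\le q$. For large $T$ we have $\rho+q\tau\le r$.

The seed $\xi$ picks one node from each column, uniformly and independently. Let $\mathcal T$ consist of these nodes and $x^\circ$, so that $|\mathcal T|\le CL^{d-1}r^{-\alpha}\le T$. The test evaluates each point of $\mathcal T$ exactly $\lceil4L/\zeta^2\rceil$ times. It *passes* if every sample mean is within $\zeta/2$ of the value of $f$ there.

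Given any true objective $\|g\|\le b$, write $\psi=g-f$, so that $\|\psi\|\le 2b$. Call a column *loud* if $|\psi|>\zeta$ at one of its nodes, and *quiet* otherwise.

**Lemma 5.** *If at most $n_0$ columns are loud and $|\psi(x^\circ)|\le\zeta$, then $g$ has no maximizer in $Z$.*

*Proof.* Fix $u\in U$ and $|t|\le r$ with $u+t\in[0,1]$. On a quiet column $(u,z)$, expand $\psi(\cdot,z)$ to degree $q$ at $u+\rho$. By (1), the Taylor polynomial is at most $\zeta+Cb\tau^\nu$ in absolute value at the $q+1$ nodes. Lagrange interpolation and (1) give
$$|\psi(u+t,z)|\le C(\zeta+b\tau^\nu)\Big(1+\frac{|t-\rho|}{\tau}\Big)^q+Cb|t-\rho|^\nu\le C\big[\zeta(r/\tau)^q+b|t|^\nu+b\rho^\nu\big].$$
The last step uses $q<\nu$ and $\tau\le\rho\le r$.

Any $x'\in[0,1]^{d-1}$ lies in a cube of side $\rho$ inside $[0,1]^{d-1}$. Each closed cell of that cube has side $(n_0+1)\omega$. Since $d\ge2$, it contains at least $n_0+1$ column positions, and one of them is quiet. Apply Lemma 1(a) to a Taylor polynomial of $\psi(u+t,\cdot)$ on this cube, and use (1) again:
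$$|\psi(u+t,x')|\le C_1\big[\zeta(r/\tau)^q+b|t|^\nu+b\rho^\nu\big]\le\theta/2+\Gamma|t|^\nu .\tag{7}$$
By (6), $g\le\theta/2$ on $Z$. On the other hand, $g(x^\circ)\ge\theta-\zeta\ge3\theta/4$. ∎

**The agent.** The agent $\mathcal A^\circ$ runs Algorithm 1 with parameters $(b,L,R_0)$ as a stand-alone method, that is, without Step 1. It makes one change.

Let $j_0$ be the number of levels $j\ge1$ with $r_j^\nu\ge\theta L$. This is less than the number of phases. After phase $j_0$ (at the start, if $j_0=0$), the agent runs the test, provided that $\mathcal T\subset S_{j_0}$. If the test passes, it deletes $Z$ from $S_{j_0}$. It then resumes the elimination, or plays arbitrarily if no point is left.

**Proof of (i).** Fix $\|g\|\le b$. Except with probability $CTe^{-L/2}$, the noise bounds of Lemma 2 hold and every test mean is within $\zeta/2$ of its true value. Call this the *accurate* event. On it, a passed test implies $|\psi|\le\zeta$ on $\mathcal T$.

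The set of loud columns does not depend on the seed. If there are more than $n_0$ of them, then $|\psi|\le\zeta$ holds on $\mathcal T$ with probability at most $(1-\frac1{q+1})^{n_0}\le e^{-L}$.

By Lemma 5, with probability at least $1-T^{-\kappa}$ the accurate event holds and the deletion removes no maximizer. The induction in Lemma 2 is then unaffected, so the elimination has regret at most $CR_0$.

Each test evaluation lies in $S_{j_0}$ and costs at most $5\eta_{j_0}\le C\theta L$. The whole test therefore costs at most
$$C|\mathcal T|\,L^2\,\theta/\zeta^2\le(\ln T)^C\,\theta^{-1-\alpha/\nu}\le(\ln T)^C(T/R_0)^{1+\alpha/\nu}.$$
By (3) and $\alpha<d$, this is $o(R_0)$. This proves (i).

**Peaks that a fixed seed misses.** Fix $\xi$, and let $\mathcal A_\xi$ be the resulting deterministic agent. A *site* is a point $v=(u,v')$ with $u\in U$ and $v'\in(2r\mathbb Z)^{d-1}\cap[0,\frac14]^{d-1}$. There are at least $cr^{-\alpha}$ sites. Their boxes $O_v=\{x\in\mathcal X:|x-v|_\infty<r\}$ are disjoint subsets of $Z$. Define
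$$\tilde h_v(x)=c_2r^{\nu-1}(u+\rho-x_1)\,\chi\Big(\frac{x-v}r\Big),\qquad h_v(x)=\tilde h_v(x)-\sum_{z\in\mathcal T}\tilde h_v(z)\,\chi\Big(\frac{x-z}\omega\Big).$$

By the choice of $c_2$, $\|\tilde h_v\|\le B/4$. The sum has at most $CL^{d-1}$ nonzero terms, each with coefficient at most $c_2r^{\nu-1}q\tau$ in absolute value. By (2), its norm is at most
$$CL^{d-1}r^{\nu-1}\tau\,\omega^{-\nu}\le C/L\le B/4 .$$
The correcting bumps have disjoint supports, and each vanishes at $v$ and at the other test points. Consequently
$$\|h_v\|\le B/2,\qquad h_v=0\text{ on }\mathcal T\text{ and outside }O_v,\qquad h_v(v)=2\theta,\qquad |h_v|\le C\theta .$$
So $g_v=f+h_v$ has norm at most $B$. Under $g_v$, every point outside $O_v$ has gap at least $\theta$.

**Proof of (ii).** Let $\mathbb P$ and $\mathbb P_v$ be the laws of the wrapped run of $\mathcal A_\xi$ under $f$ and $g_v$. Let $N_v$ count the overrides in $O_v$. The chain rule gives
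$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_v)=\tfrac12\,\mathbb E\sum_th_v(x_t)^2 .$$

We first bound the agent's contribution to this sum. Under $f$, the accurate event has probability at least $1-T^{-2}$. By (6), every test point has gap at most $C\theta\le\theta L$. On the accurate event, Lemma 2(a) therefore gives $\mathcal T\subset S_{j_0}$. If the agent gets that far, it runs the test, the test passes, and $Z$ is deleted. So the test and all later agent evaluations contribute nothing.

In a phase $j\le j_0$ we have $r_j>2r$ for large $T$. The box $O_v$ then meets at most $2^d$ level-$j$ cubes, each of which receives at most $Dm_j$ agent evaluations. These phases contribute at most
$$C\theta^2\sum_{j\le j_0}m_j\le\frac{C\theta^2L}{(\theta L)^2}=\frac CL .$$
The complement of the accurate event contributes at most $C/T$. For large $T$, it follows that
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_v)\le C\theta^2\,\mathbb EN_v+\tfrac14 .\tag{8}$$

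Let $F_v$ be the event that at most $T/2$ designs lie in $O_v$. On $F_v$, the regret under $g_v$ is at least $T\theta/2=4R$. The wrapper's guarantee for $\mathcal A_\xi$ and Markov's inequality give $\mathbb P_v(F_v)\le\frac14$.

The complements of the events $F_v$ are disjoint, so $\mathbb P(F_v)\ge\frac34$ for all but at most three sites. For each such site, Pinsker's inequality gives $\mathrm{KL}(\mathbb P\|\mathbb P_v)\ge\frac12$. Then (8) gives $\mathbb EN_v\ge c\theta^{-2}$. Summing over the disjoint boxes,
$$\mathbb EN\ge c\,r^{-\alpha}\theta^{-2}\ge c\,(T/R)^{2+\alpha/\nu}.$$
This holds for every seed. Averaging over $\xi$ proves (ii). ∎
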